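\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[Random Polynomials with Weakly Repelling Roots]{Random Polynomials with Weakly Repelling Roots: from the Brownian Bridge to the Fyodorov--Hiary--Keating Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P_N(z)=\prod_{k=1}^N(z-z_k)^{n_k}$, where the roots lie on the unit circle and have joint density proportional to $\prod_{j<k}|z_j-z_k|^{\beta n_jn_k}$. For $\beta=0$ the log maximum magnitude of $P_N$ is governed by a Brownian bridge. For simple roots and fixed $\beta>0$ it obeys the Fyodorov--Hiary--Keating law. We describe the transition between the two. For simple roots and $\beta\to0$, we prove that the Fyodorov--Hiary--Keating law holds if and only if $N\beta\to\infty$. If $N\beta$ has a finite limit, the limit law is that of the maximum of an explicit Gaussian process. The same limits hold for arbitrary multiplicities, with $s_N^2=\sum n_k^2$ in place of $N$, provided that $w=\max n_k/s_N\to0$ and $\beta s_N^2/2\le w^{-1/10}$. The main step is a Gaussian approximation of the maximum for simple roots and small $\beta$, with an error that is uniform in the degree. The known theorem for fixed $\beta$ is used only to identify the limit of the Gaussian model.
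\end{abstract}

\maketitle

\section{Introduction}

The size of a polynomial with random roots on the unit circle depends strongly on how much the roots repel each other. Motivated by random Vandermonde matrices \cite{TWV}, Tucci and Whiting \cite{TW} studied independent uniform roots with multiplicities $n_k$. They found that the log maximum magnitude has order $s_N=(n_1^2+\dots+n_N^2)^{1/2}$, with a limit law that comes from the Brownian bridge and does not depend on the multiplicities.

For the eigenvalues of a random unitary matrix, Fyodorov, Hiary and Keating \cite{FHK} predicted a very different behavior. The log maximum should be $\log N-\frac34\log\log N$ plus a fluctuation described by the sum of two independent Gumbel variables. After the work in \cite{ABB,PZ1,CMN}, convergence in law was proved for the circular $\beta$ ensemble at each fixed $\beta>0$ in \cite{PZ2}, and the limit was identified in \cite{LNPZ}. These results do not allow $\beta$ to vary with $N$. When $\beta$ has order $1/N$, a central limit theorem for smooth linear statistics is known \cite{HL}, but it does not cover the maximum.

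In this paper we find how much repulsion is needed to pass from the first behavior to the second. Given positive integers $n_1,\dots,n_N$ and $\beta\ge0$, let the points $z_k=e^{i\theta_k}$ have joint density proportional to
\begin{equation}\label{density}
\Theta:=\prod_{j<k}|z_j-z_k|^{\beta n_jn_k}.
\end{equation}
Each root thus carries a charge equal to its multiplicity. The case $\beta=0$ is the model of \cite{TW}, and the case $n_k=1$ is the circular $\beta$ ensemble. Put $P_N(z)=\prod_k(z-z_k)^{n_k}$ and
$$
M_N:=\log\max_{|z|=1}|P_N(z)|,\qquad c:=\frac{\beta s_N^2}{2},\qquad w:=\max_k\frac{n_k}{s_N}.
$$
Our main result, Theorem \ref{main}, states that for simple roots, whenever $\beta\to0$ and $N\beta\to\infty$,
\begin{equation}\label{fhk}
\sqrt{2\beta}\,M_N-2\log c+\tfrac32\log\log c\ \Rightarrow\ \mathcal G_1+\mathcal G_2+b .
\end{equation}
Here $\mathcal G_1,\mathcal G_2$ are independent standard Gumbel variables and $b$ is an absolute constant. No rate is imposed on either limit. If instead $c$ has a finite limit, then $M_N/s_N$ converges to the maximum of an explicit Gaussian process, and the Fyodorov--Hiary--Keating law fails. Both limits persist for arbitrary multiplicities, with the same constant $b$, if $w\to0$ and $c\le w^{-1/10}$.

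The proof rests on Theorem \ref{simple}. For simple roots, small $\beta$ and $c\ge3$, it compares $\sqrt\beta M_N$ with a Gaussian maximum, with Wasserstein error $O(\beta^{1/15})$ uniformly in $N$. We interpolate between the two fields inside a soft maximum, as in \cite{Cha,CCK}. The role of Gaussian integration by parts is played by the loop equation \cite{Joh}; see \cite{Webb} for Stein's method in this ensemble.

The difficulty is that the error terms are not small everywhere on the circle when $N$ is very large. However, they are only needed near the high points of the field. We control them there by applying the loop equation a second time, under the Gibbs weight of the soft maximum. Taking moments of the loop equation is an idea from \cite{BMP}.

\section{The Gaussian Process and the Soft Maximum}

We write $C$ for positive absolute constants, $\sigma$ for the uniform probability measure on the circle, and $W_1$ for the Wasserstein distance between the laws of two real random variables.

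\subsection{The Gaussian Process}

Let $\xi_k,\xi_k'$ be independent standard normal variables. For $c\ge0$ define the continuous stationary processes
$$
G_c(\psi):=\sum_{k\ge1}\frac{\xi_k\cos k\psi+\xi'_k\sin k\psi}{\sqrt{2k(k+c)}},\qquad Y_c:=\sqrt{2c}\,G_c .
$$
The covariance function of $Y_c$ is
$$
K_c(\psi)=\sum_{k\ge1}\Big(\frac1k-\frac1{k+c}\Big)\cos k\psi .
$$
The partial sums of $\sum\sin(k\psi)/k$ are uniformly bounded, and those of $\sum\cos k\psi$ are $O(1/|\psi|)$ for $|\psi|\le\pi$. Summation by parts therefore gives, for $c\ge3$ and $|\psi|\le\pi$,
\begin{equation}\label{cov}
|K_c(\psi)-K_c(\varphi)|\le Cc|\psi-\varphi|,\qquad
\big|K_c(\psi)+\log\max(|\psi|,1/c)\big|\le C .
\end{equation}

We use the main theorem of Acosta \cite{Aco}. It concerns centered Gaussian fields on $[0,1]$ whose covariance is $-\log\max(|x-y|,1/c)+O(1)$ and whose increments have variance $O(c|x-y|)$ for $|x-y|\le1/c$. It states that the maximum, centered by
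$$
m_c:=\sqrt2\,\big(\log c-\tfrac34\log\log c\big),
$$
has exponential tails uniformly for large $c$. We apply it on two half circles, and use Gaussian concentration for bounded $c$. This gives
\begin{equation}\label{tail}
\PP\big(|\max Y_c-m_c|\ge x\big)\le Ce^{-x/C},\qquad c\ge3,\ x\ge0 .
\end{equation}

\subsection{The Soft Maximum}

For $\lambda\ge1$ and a continuous function $f$ on the circle, let
$$
S_\lambda(f):=\frac1\lambda\log\int e^{\lambda f}d\sigma,\qquad
\omega_f:=\frac{e^{\lambda f}}{\int e^{\lambda f}d\sigma}.
$$
Brackets $\av{\cdot}$ denote the average over independent angles $\psi,\varphi$ with law $\omega_f\,d\sigma$. We call $h$ admissible if $|h'|\le1$, $|h''|\le C_0\lambda$ and $|h'''|\le C_0\lambda^2$. The absolute constant $C_0$ is chosen so that every $1$-Lipschitz function is within $1/\lambda$ of an admissible one, which is possible by convolution.

For admissible $h$ put $F_\psi(f):=h'(S_\lambda(f))\,\omega_f(\psi)$. In the direction $g$, the derivative of $S_\lambda$ is $\av g$ and that of $\log\omega_f(\psi)$ is $\lambda(g(\psi)-\av g)$. Hence
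\begin{equation}\label{deriv}
\begin{aligned}
|F'_\psi(f)[g]|&\le C\lambda\,\omega_f(\psi)\big(|g(\psi)|+\av{|g|}\big),\\
|F''_\psi(f)[g_1,g_2]|&\le C\lambda^2\omega_f(\psi)\|g_1\|_\infty\|g_2\|_\infty .
\end{aligned}
\end{equation}

\begin{lemma}\label{interp}
Let $X$ be a random continuous function with $\E\|X\|_\infty<\infty$. Let $Y$ be an independent, centered, continuous, stationary Gaussian process with covariance function $K$. Put $Z_t=\sqrt t\,X+\sqrt{1-t}\,Y$ and
$$
\mathcal E(h,t):=\int\E\Big(X(\psi)F_\psi(Z_t)-\sqrt t\,F'_\psi(Z_t)[K(\psi-\cdot)]\Big)d\sigma(\psi).
$$
Then $W_1(S_\lambda(X),S_\lambda(Y))\le 2/\lambda+\sup|\mathcal E(h,t)|$, where the supremum is over admissible $h$ and $0<t<1$.
\end{lemma}

\begin{proof}
Gaussian integration by parts gives
$$
\E\,Y(\psi)F_\psi(Z_t)=\sqrt{1-t}\;\E\,F'_\psi(Z_t)[K(\psi-\cdot)].
$$
Therefore $\frac{d}{dt}\E h(S_\lambda(Z_t))=\mathcal E(h,t)/(2\sqrt t)$. It remains to integrate over $t$.
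\end{proof}

The peaks of $Y_c$ have width about $1/c$, so we also use $\widehat S_\lambda:=S_\lambda+\lambda^{-1}\log c$. The point of the next lemma is that its bound does not depend on $c$. Its first step is in the spirit of the level set estimates in \cite{DZ}.

\begin{lemma}\label{freeze}
There is an absolute constant $\lambda_0$ such that, for $c\ge3$ and $\lambda\ge\lambda_0$,
$$
\E\big|\widehat S_\lambda(Y_c)-\max Y_c\big|\le C\,\frac{\log\lambda}{\lambda}.
$$
\end{lemma}

\begin{proof}
Write $Y=Y_c$ and $\nu(x)=c\,\sigma\{Y\ge m_c-x\}$. We claim that for absolute constants $B\geq1$ and $x_0$,
\begin{equation}\label{level}
\PP\big(\nu(x)\ge e^{Bx}\big)\le Ce^{-x/C},\qquad x\ge x_0 .
\end{equation}
Let $c'=ce^x$. The Fourier coefficients of $K_{c'}-K_c$ are nonnegative, so we may write $Y_{c'}=Y+W$ with $W$ Gaussian and independent of $Y$. If $\nu(x)\ge e^{Bx}$, the level set contains at least $e^{Bx}$ points at mutual distances at least $1/c$. For large $x$, \eqref{cov} shows that $W$ has variance at most $2x$, and that its increments between these points have variance at least $x$.

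By Sudakov's inequality, the maximum of $W$ over these points has mean at least $5x$ if $B$ is large. Its variance is at most $2x$, so it exceeds $4x$ with probability at least $1/2$. In that event $\max Y_{c'}\ge m_c+3x\ge m_{c'}+x$. Thus \eqref{level} follows from \eqref{tail}.

Let $x_*$ be the least integer $\ge x_0$ such that $|\max Y-m_c|\le x_*$ and $\nu(x)\le e^{Bx}$ for all integers $x\ge x_*$. By \eqref{tail} and \eqref{level}, $\E x_*\le C$. With $\lambda_0=B+1$,
$$
c\int e^{\lambda_0(Y-m_c)}d\sigma\le e^{(B+\lambda_0)x_*}+\sum_{x\ge x_*}e^{B(x+1)-\lambda_0x}\le Ce^{Cx_*}.
$$
Since $\int e^{\lambda(Y-\max Y)}d\sigma$ decreases in $\lambda$, we obtain
\begin{equation}\label{upper}
\E\big(\widehat S_\lambda(Y)-\max Y\big)_+\le C/\lambda,\qquad\lambda\ge\lambda_0 .
\end{equation}

For the other direction, note that $\frac{d}{d\lambda}\widehat S_\lambda(Y)=\lambda^{-2}\av{\log(\omega_Y/c)}$. Let $\delta=1/(c\lambda^2)$. By Jensen's inequality, the mean of $\log\omega_Y$ over any arc of length $\delta$ is at most $\log(2\pi/\delta)$. Hence
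$$
\av{\log\omega_Y}\le\log\frac{2\pi}{\delta}+\frac\lambda\delta\int_0^\delta\av{Y(\psi)-Y(\psi+x)}\,dx .
$$
Gaussian integration by parts and \eqref{cov} give $\E\av{Y(\psi)-Y(\psi+x)}\le C\lambda cx$. It follows that $\E\av{\log(\omega_Y/c)}\le2\log\lambda+C$. Integrating from $\lambda$ to $\infty$ gives $\E(\max Y-\widehat S_\lambda(Y))\le C\lambda^{-1}\log\lambda$. Together with \eqref{upper}, this proves the lemma.
\end{proof}

\section{Random Polynomials with Simple Roots}

In this section $n_k=1$, $c=N\beta/2\ge3$, and $\beta$ is smaller than a sufficiently small absolute constant $\beta_0$. We fix
\begin{equation}\label{param}
\eta=\frac{\beta^{4/7}}{c},\qquad r=e^{-\eta},\qquad
\beta^{-1/14}\le\lambda\le2\beta^{-1/14},\qquad a=\lambda\sqrt\beta ,
\end{equation}
and $\kappa=1-\beta/2$. We will apply Lemma \ref{interp} to
$$
X(\psi)=\sqrt\beta\,\log|P_N(re^{i\psi})|,\qquad Y=Y_c .
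$$

\subsection{The Loop Equation}

For $|y|<1$ let
$$
g_j(y):=\frac{y}{z_j-y},\qquad u(y):=\sum_jg_j(y).
$$
Write $D=y\,d/dy$, $\partial_j=\partial/\partial\theta_j$ and $\rho(s)=1/(e^s-1)\le1/s$. We have $\re g_j>-1/2$, and $|g_j(y)|\le\rho(s)$ when $|y|=e^{-s}$. Moreover,
$$
Dg_j=g_j+g_j^2,\qquad\partial_jg_j=-iDg_j,\qquad\partial_j\log|P_N(y)|=-\im g_j(y).
$$
Partial fractions give
\begin{align}
\sum_jg_j(y)\overline{g_j(\zeta)}&=q\big(N+u(y)+\overline{u(\zeta)}\big),& q&:=\frac{y\bar\zeta}{1-y\bar\zeta},\label{pf1}\\
\sum_jg_j(y)g_j(\zeta)&=q'u(\zeta)-(1+q')u(y),& q'&:=\frac{y}{\zeta-y},\label{pf2}
\end{align}
the second for $y\ne\zeta$.

\begin{lemma}[Loop Equation]\label{loop}
Let $A:=\kappa Du+cu+\frac\beta2u^2$. For every $C^1$ function $F$ of the roots and every $|y|<1$,
$$
\E\,A(y)F=-i\,\E\sum_jg_j(y)\,\partial_jF .
$$
\end{lemma}

\begin{proof}
We have $(g_j-g_k)\cot\frac{\theta_j-\theta_k}{2}=-i(g_j+g_k+2g_jg_k)$. Hence
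$$
\sum_j\big(\partial_jg_j+g_j\,\partial_j\log\Theta\big)=-iDu-\frac{i\beta}{2}\big(Nu+u^2-Du\big)=-iA .
$$
Since $\beta>0$, the function $\Theta$ is absolutely continuous in each angle and has integrable derivatives. Thus $\sum_j\partial_j(g_jF\Theta)$ has integral zero, which is the assertion.
\end{proof}

\subsection{Estimates at the High Points}

Fix $0<t<1$ and let $\av\cdot$ refer to $\omega=\omega_{Z_t}$. Define
$$
\|\cdot\|_*:=\big(\E\av{|\cdot|^2}\big)^{1/2},\qquad U(s):=\|u(e^{i\psi-s})\|_* .
$$
Thus $U(s)$ measures the irregularity of the roots at scale $s$, seen from a high point of $Z_t$. Let $\chi$ be the decreasing function
$$
\chi(s):=\begin{cases}(cs)^{-1/2},&0<s\le1/c,\\ \rho(s)/c,&s>1/c.\end{cases}
$$

\begin{lemma}\label{local}
For all $s\ge\eta$ we have $U(s)\le CaN\chi(s)$.
\end{lemma}

\begin{proof}
Put $V=N+\sup_{s\ge\eta}U(s)$, which is finite because $U(s)\le N\rho(s)$. For $|y|=e^{-s}\le r$ and $|\zeta|=r$, let $B(y,\zeta)=\sum_jg_j(y)\im g_j(\zeta)$. We claim that
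\begin{equation}\label{Bbound}
|B(y,\zeta)|\le C\rho(s)\big(N+|u(y)|+|u(\zeta)|\big).
\end{equation}
On the diagonal, \eqref{pf1} reads
\begin{equation}\label{diag}
\sum_j|g_j(y)|^2=\rho(2s)\big(N+2\re u(y)\big),\qquad\rho(2s)=\frac{\rho(s)^2}{1+2\rho(s)} .
\end{equation}
For $s\le2\eta$, the claim follows from \eqref{diag} and the Cauchy--Schwarz inequality. For $s>2\eta$, it follows from \eqref{pf1} and \eqref{pf2}, since then $|q|,|q'|\le\rho(s-\eta)\le C\rho(s)$ and $|u(y)|\le N\rho(s)$.

Now let $y=e^{i\psi-s}$. Apply Lemma \ref{loop}, conditionally on $Y$, with $F=\omega(\psi)\overline{A(y)}$, and integrate over $\psi$. Since
$$
\partial_j\log\omega(\psi)=-a\sqrt t\,\Big(\im g_j(re^{i\psi})-\av{\im g_j(re^{i\varphi})}\Big),
$$
we obtain
$$
\|A(y)\|_*^2\le\E\Big\langle\sum_j|g_j(y)|\,|\partial_jA(y)|\Big\rangle
+a\|A(y)\|_*\Big(\|B(y,re^{i\psi})\|_*+\|B(y,re^{i\varphi})\|_*\Big).
$$
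The angles $\psi$ and $\varphi$ have the same conditional law. Hence, by \eqref{Bbound}, the second term is at most $Ca\rho V\|A(y)\|_*$, where $\rho=\rho(s)$.

For the first term we use $\partial_jA=-i\big(\kappa D^2g_j+(c+\beta u)Dg_j\big)$, together with $|Dg_j|\le(1+\rho)|g_j|$ and $|D^2g_j|\le(1+2\rho)|Dg_j|$. By \eqref{diag},
$$
\sum_j|g_j|\,|\partial_jA|\le\rho^2\,(N+2|u|)\,(1+\rho+c+\beta|u|).
$$
Since $V\le V^2/N=\beta V^2/(2c)$, the mean of this is at most $C\rho^2\beta V^2(1+1/(cs))$. As $a\ge\sqrt\beta$, solving the quadratic inequality gives
\begin{equation}\label{Abound}
\|A(e^{i\psi-s})\|_*\le CaV\rho(s)\big(1+(cs)^{-1/2}\big).
\end{equation}

We recover $u$ from $A$ along a radius. The function $v(s)=u(e^{i\psi-s})$ tends to $0$ as $s\to\infty$ and satisfies
$$
-\kappa v'+\Big(c+\frac\beta2v\Big)v=A(e^{i\psi-s}).
$$
Since $\re v\ge-N/2$, the coefficient $c+\beta v/2$ has real part at least $c/2$. Variation of constants therefore gives, for every configuration of roots,
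$$
|v(s)|\le2\int_s^\infty e^{-c(s'-s)/2}\,|A(e^{i\psi-s'})|\,ds' .
$$
By Minkowski's inequality and \eqref{Abound}, $U(s)\le CaV\chi(s)$ for $s\ge\eta$. Finally $a\chi(\eta)\le2\beta^{1/7}$ by \eqref{param}. Thus $V\le N+C\beta^{1/7}V$, and $V\le2N$ if $\beta_0$ is small.
\end{proof}

\subsection{Gaussian Approximation of the Maximum}

\begin{theorem}\label{simple}
There are absolute constants $\beta_0>0$ and $C$ such that, for simple roots, $0<\beta\le\beta_0$ and $c=N\beta/2\ge3$,
$$
W_1\big(\sqrt\beta\,M_N,\ \max Y_c\big)\le C\beta^{1/15}.
$$
\end{theorem}

\begin{proof}
We first turn the loop equation into an integration by parts formula for $X$. Let $T$ act on analytic functions vanishing at $0$ by multiplying the $k$th Taylor coefficient by $t_k=1/(k(\kappa k+c))$. Equivalently,
$$
Tf(z)=\int_0^\infty f(ze^{-s})\tau(s)\,ds,\qquad
\tau(s)=\frac{1-e^{-cs/\kappa}}{c}\le\min(2s,1/c).
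$$
Since $D\log P_N=-u$ and $|P_N(0)|=1$, we have
$$
\log|P_N|=-\re TA+\frac\beta2\re T(u^2).
$$
Put $z=re^{i\psi}$ and $\zeta=re^{i\varphi}$. Apply $T$ to Lemma \ref{loop} with the real function $F=F_\psi(Z_t)$, and take real parts. The result is
\begin{equation}\label{stein}
\E\,X(\psi)F_\psi(Z_t)=\sqrt t\;\E\,F'_\psi(Z_t)[\Gamma(\psi,\cdot)]+\E\,R(\psi)F_\psi(Z_t),
\end{equation}
where
$$
\Gamma(\psi,\varphi)=\beta\sum_j\im Tg_j(z)\,\im g_j(\zeta),\qquad
R(\psi)=\frac{\beta^{3/2}}{2}\re T(u^2)(z).
$$
Since $\int_0^\infty\tau\chi^2\,ds\le C/c^2$, Lemma \ref{local} gives
\begin{equation}\label{Rbound}
\E\av{|R|}\le C\beta^{3/2}a^2N^2/c^2\le C\beta^{5/14}.
\end{equation}

We next compare $\Gamma$ with $K_c$. Use \eqref{pf1} and \eqref{pf2} with $y=ze^{-s}$ to write
\begin{equation}\label{Gamma}
\Gamma(\psi,\varphi)=\frac\beta2\re\int_0^\infty\Big(Nq+(\bar q-q')u(\zeta)+(1+q+q')u(y)\Big)\tau(s)\,ds .
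\end{equation}
Let $x=\psi-\varphi$. Splitting at $k=1/\eta$ and summing by parts give, respectively,
\begin{equation}\label{sums}
\sum_kt_k(1-r^{2k})\le C\eta\log\frac{2}{c\eta}\le\frac Cc,\qquad
\Big|\sum_kt_k\sin kx\Big|\le\frac Cc .
\end{equation}
The first term of \eqref{Gamma} equals $c\sum t_kr^{2k}\cos kx$. Replacing $r$ and $\kappa$ by $1$ turns it into $K_c(x)$, with error at most $Cc\eta\log(2/(c\eta))+C\beta\le C\beta^{1/2}$. In the second term,
$$
\int_0^\infty(\bar q-q')\tau\,ds=\sum_kt_k\big(r^{2k}e^{-ikx}-e^{ikx}\big)=O(1/c)
$$
by \eqref{sums}. In the third term, $|q|,|q'|\le1/s$. Therefore
$$
|\Gamma(\psi,\varphi)-K_c(x)|\le C\beta^{1/2}+\frac{C\beta}{c}|u(\zeta)|
+C\beta\int_0^\infty\Big(1+\frac1s\Big)\tau(s)\,|u(ze^{-s})|\,ds .
$$
This includes the case $\varphi=\psi$. We have $\int_0^\infty(1+1/s)\tau\chi\,ds\le C/c$. By Lemma \ref{local}, the average $\E\av\cdot$ of the right side is at most
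$$
C\beta^{1/2}+Ca\chi(\eta)+Ca\le C\beta^{1/7},
$$
both for independent $\psi,\varphi$ and for $\varphi=\psi$. Combining this with \eqref{deriv}, \eqref{stein} and \eqref{Rbound} gives $|\mathcal E(h,t)|\le C\lambda\beta^{1/7}$. By Lemma \ref{interp},
\begin{equation}\label{soft}
W_1\big(\widehat S_\lambda(X),\widehat S_\lambda(Y_c)\big)\le C\beta^{1/14}
\end{equation}
for all $\lambda$ in the range \eqref{param}.

It remains to pass from the soft maximum to $M_N$. Take $\lambda=\beta^{-1/14}$ and put $\Delta=\widehat S_\lambda(X)-\sqrt\beta M_N$. The maximum principle and the inequality $r|e^{i\psi}-z_j|^2\le|re^{i\psi}-z_j|^2$ give
$$
0\le\sqrt\beta M_N-\max X\le\sqrt\beta N\eta/2=\beta^{1/14}.
$$
By Bernstein's inequality, $|P_N(re^{i\psi})|$ is at least half its maximum on an interval of angles of length $1/N$. Hence
$$
\widehat S_\lambda(X)\ge\max X-\sqrt\beta\log2-\lambda^{-1}\log(4\pi/\beta),
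$$
and so $\Delta\ge-C\beta^{1/15}$.

On the other hand $2\widehat S_{2\lambda}(X)\le\max X+\widehat S_\lambda(X)$, which implies
$$
\Delta\le2\big(\widehat S_\lambda(X)-\widehat S_{2\lambda}(X)\big).
$$
By \eqref{soft} and Lemma \ref{freeze}, used at both $\lambda$ and $2\lambda$, the right side has mean at most $C\beta^{1/15}$. The two bounds on $\Delta$ give $\E|\Delta|\le C\beta^{1/15}$. The theorem now follows from \eqref{soft} and Lemma \ref{freeze}.
\end{proof}

\section{Random Polynomials with Multiple Roots}

For unequal multiplicities the loop equation does not close. We use instead the conditional law of one root given the others. Let $w_j=n_j/s_N$, so that $\sum w_j^2=1$ and $\sum w_j^3\le w$. We write $\E$ for expectation under \eqref{density} and $\E_0$ for expectation with independent uniform roots.

Put $\ell_r(\psi)=\log|1-re^{i\psi}|$. For $0<\delta\le1$ and $J\subset\{1,\dots,N\}$, let $f=\ell_1-\ell_{1-\delta}$ and
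$$
Q_J(\psi):=\sum_{j\in J}w_jf(\psi-\theta_j),\qquad H_J(\delta):=\max Q_J+\|Q_J\|_{L^2(\sigma)} .
$$
The function $f$ has mean zero, $\|f\|_2^2\le C\delta$, and $f\le\log\frac{2}{2-\delta}\le\delta$.

\begin{lemma}\label{small}
For all $\beta\ge0$, all multiplicities, all $J$ and all $0<\delta\le1$,
$$
\big(\E\,H_J(\delta)^2\big)^{1/2}\le C\big(\delta^{1/4}+w^{1/4}+(1+c)\delta^{1/2}\big).
$$
\end{lemma}

\begin{proof}
We begin with independent roots. Let $r=1-\delta$ and $r_j=1-\delta w_j$. Since $\ell_1\le\ell_{r_j}+\delta w_j$,
$$
Q_J(\psi)\le\delta-\sum_{j\in J}w_j\sum_{k\ge1}\frac{r_j^k-r^k}{k}\cos k(\psi-\theta_j).
$$
For $d=1,2,4,\dots$, let $Q^{(d)}$ be the part of the double sum with $d\le k<2d$, and let $\alpha=\min(1,d\delta)$. In this block $0\le(r_j^k-r^k)/k\le\alpha r_j^d/d$. So the $j$th inner sum is centered, has variance at most $\alpha^2/d$, and is bounded by $\alpha r_j^d$.

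Bernstein's inequality gives $\|Q^{(d)}\|_\infty^4\le Cd\,\|Q^{(d)}\|_4^4$. Computing the fourth moment, and using $r_j^{2d}\le\min(1,1/(d\delta w_j))$, we find
$$
\E_0\|Q^{(d)}\|_\infty^4\le C\alpha^4\Big(\frac1d+\sum_jw_j^4r_j^{2d}\Big)
\le C\alpha^4\Big(\frac1d+w\min\Big(1,\frac1{d\delta}\Big)\Big).
$$
We sum the fourth roots over $d$ and add $\E_0\|Q_J\|_2\le\|f\|_2$. This gives
\begin{equation}\label{mean}
\E_0H_J(\delta)\le C(\delta^{1/4}+w^{1/4}).
\end{equation}

Write $H=H_J(\delta)$, and let $H^{(j)}$ be its value after $\theta_j$ is replaced by an independent copy $\theta_j'$. If $Q_J$ attains its maximum at $\psi_*$, then
$$
H-H^{(j)}\le w_j\big(\delta+|f(\psi_*-\theta_j')|+2\|f\|_2\big).
$$
Hence $V_+:=\sum_j\E_0\big((H-H^{(j)})_+^2\mid\theta_1,\dots,\theta_N\big)\le C\delta$. By \cite{BLM}, a function of independent variables with $V_+\le v$ exceeds its mean by $x$ with probability at most $e^{-x^2/(4v)}$. Thus, for an absolute constant $C_1$,
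\begin{equation}\label{subg}
\E_0\exp\frac{(H-\E_0H)_+^2}{C_1\delta}\le2 .
\end{equation}

We now bound the relative entropy of \eqref{density} with respect to independent roots. The Fourier coefficients of $\ell_r$ are nonpositive, so $\sum_{j\ne k}w_jw_k\ell_r(\theta_j-\theta_k)\le-\ell_r(0)=-\log\delta$. Therefore
$$
\Theta\le\delta^{-c}e^{\Xi},\qquad\Xi:=2c\sum_{j<k}w_jw_kf(\theta_j-\theta_k).
$$
Here $\Xi$ is the average over all subsets $J$ of $4c\sum_{k\notin J}w_kQ_J(\theta_k)$.

For $x\ge0$ we have $\log\int e^{xQ_J}d\sigma\le x^2H_J(\delta)^2$. This is clear if $x\max Q_J>1$, and otherwise it follows from $e^v\le1+v+v^2$ for $v\le1$. Applying Jensen's inequality and integrating out the roots outside $J$, we get
$$
\E_0e^{2\Xi}\le\max_J\E_0\exp\big(64c^2H_J(\delta)^2\big).
$$
For this step take $\delta$ to be a small constant times $(1+c)^{-2}$. Then \eqref{mean} and \eqref{subg} give $\log\E_0\Theta^2\le C(1+c)^2$. Also $\E_0\Theta\ge1$ by Jensen's inequality. So the relative entropy is at most $C(1+c)^2$.

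Finally, let $\delta$ be arbitrary. The entropy inequality and \eqref{subg} give $\E(H-\E_0H)_+^2\le C\delta(1+c)^2$. Together with \eqref{mean}, this proves the lemma.
\end{proof}

\begin{theorem}\label{multiple}
There is an absolute constant $C$ such that, for all multiplicities and all $\beta\ge0$ with $c\le w^{-1/10}$,
$$
W_1\big(M_N/s_N,\ \max G_c\big)\le Cw^{1/11}.
$$
\end{theorem}

\begin{proof}
Let $r=1-w$, $\lambda=w^{-1/4}$ and $\Lambda=\log(2/w)$. Put
$$
L=\sum_jw_j\ell_1(\cdot-\theta_j),\qquad X=\sum_jw_j\ell_r(\cdot-\theta_j).
$$
Let $Y$ be obtained from $G_c$ by multiplying its $k$th term by $r^k$. Its covariance function is $K(\psi)=\sum r^{2k}\cos(k\psi)/(2k(k+c))$.

Let $L_j$ be $L$ without its $j$th term, and let $H_j=\max L_j+\|L_j\|_2$. Lemma \ref{small} with $\delta=1$ gives $\E H_j^2\le C(1+c)^2$. Given the other roots, $\theta_j$ has a density $\pi_j$ with respect to $\sigma$ that is proportional to $\exp(2cw_jL_j)$. We have
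\begin{equation}\label{cond}
\|\pi_j-1-2cw_jL_j\|_1\le C(cw_jH_j)^2,\qquad\|\pi_j-1\|_1\le Ccw_jH_j .
\end{equation}
This follows from Taylor's formula if $2cw_jH_j\le1$, and from the triangle inequality otherwise.

Define $v_\psi(x)=-\sum_kr^k\cos k(\psi-x)/(k+c)$. Both $|v_\psi|$ and $|\ell_r|$ are at most $\Lambda$. Comparing Fourier coefficients shows that
$$
X(\psi)=\sum_jw_jv_\psi(\theta_j)-2c\int v_\psi L\,d\sigma,\qquad
\int v_\psi\,\ell_r(\varphi-\cdot)\,d\sigma=K(\psi-\varphi).
$$
Since $v_\psi$ has mean zero, the first identity can be written as
$$
X(\psi)=\sum_jw_j\Big(v_\psi(\theta_j)-\int v_\psi\pi_j\,d\sigma\Big)+R(\psi),
$$
where $R(\psi)=\sum_jw_j\int v_\psi(\pi_j-1-2cw_jL)\,d\sigma$. By \eqref{cond} and $\|L-L_j\|_1\le Cw_j$,
$$
\E\|R\|_\infty\le C\Lambda(1+c)^4w .
$$

Let $Z_t^j=Z_t-\sqrt t\,w_j\ell_r(\cdot-\theta_j)$, which does not involve $\theta_j$. Expand $F_\psi(Z_t)$ to first order about $Z_t^j$, and average over $\theta_j$ given everything else. The constant term drops out, so
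$$
\E\Big(v_\psi(\theta_j)-\int v_\psi\pi_j\,d\sigma\Big)F_\psi(Z_t)
=\sqrt t\,w_j\,\E F'_\psi(Z_t^j)[\Gamma_j(\psi,\cdot)]+e_j(\psi).
$$
Here $\Gamma_j(\psi,\varphi)$ is the covariance of $v_\psi$ and $\ell_r(\varphi-\cdot)$ under $\pi_j$, and $\int|e_j|\,d\sigma\le C\lambda^2\Lambda^3w_j^2$ by \eqref{deriv}. By \eqref{cond},
$$
|\Gamma_j(\psi,\varphi)-K(\psi-\varphi)|\le C\Lambda^2cw_jH_j .
$$
Using \eqref{deriv} again, we replace $\Gamma_j$ by $K$ and then $Z_t^j$ by $Z_t$. We multiply by $w_j$, sum over $j$, and add the contribution of $R$. The result is
$$
|\mathcal E(h,t)|\le C\lambda^2\Lambda^3(1+c)^4w\le Cw^{1/11}.
$$
By Lemma \ref{interp}, $W_1(S_\lambda(X),S_\lambda(Y))\le Cw^{1/11}$.

For any smooth function $g$,
$$
0\le\max g-S_\lambda(g)\le\lambda^{-1}\big(C+\log(1+\lambda\|g'\|_\infty)\big).
$$
We have $\|X'\|_\infty\le Cw^{-2}\|L\|_2$ and $\|Y'\|_\infty\le Cw^{-2}\|G_c\|_2$. So replacing the two soft maxima by maxima costs at most $C\Lambda/\lambda$ in $L^1$.

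Next, $0\le M_N/s_N-\max X\le H_{\{1,\dots,N\}}(w)$, which has mean at most $Cw^{1/4}$ by Lemma \ref{small}. The dyadic argument of that lemma, now with Gaussian fourth moments, also gives $\E\|G_c-Y\|_\infty\le Cw^{1/4}$. Adding these errors proves the theorem.
\end{proof}

\section{Asymptotic Distribution of $M_N$}

We recall the theorem for fixed temperature, which combines the convergence proved in \cite{PZ2} with \cite[Theorem 1.2]{LNPZ}. For simple roots and each fixed $\beta>0$ there is a constant $b_\beta$ such that
\begin{equation}\label{fixed}
\sqrt{2\beta}\,M_N-2\log N+\tfrac32\log\log N\ \Rightarrow\ \mathcal G_1+\mathcal G_2+b_\beta .
\end{equation}
Because Theorem \ref{simple} is uniform in $N$, it carries this law to the Gaussian process. From there it passes to the other polynomials. In the next theorem, $\beta$ and the multiplicities may depend on $N$.

\begin{theorem}\label{main}
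There is an absolute constant $b$ such that the following hold.
\begin{enumerate}
\item[(a)] If $w\to0$ and $c\to c_0\in[0,\infty)$, then $M_N/s_N\Rightarrow\max G_{c_0}$.
\item[(b)] Let $c\to\infty$. Suppose either that the roots are simple and $\beta\to0$, or that $c\le w^{-1/10}$. Then
$$
\sqrt{2\beta}\,M_N-2\log c+\tfrac32\log\log c\ \Rightarrow\ \mathcal G_1+\mathcal G_2+b .
$$
\item[(c)] The constants in \eqref{fixed} satisfy $b_\beta=2\log(\beta/2)+b+O(\beta^{1/15})$ as $\beta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{multiple}, because the defining series gives
$$
\E\|G_c-G_{c_0}\|_\infty\le C|c-c_0|\sum_kk^{-2}.
$$

For the rest, let $\mu_c$ be the law of $\sqrt2(\max Y_c-m_c)$, and let $\gamma_x$ be the law of $\mathcal G_1+\mathcal G_2+x$. Let $d$ be the bounded Lipschitz distance. It metrizes weak convergence and is at most $W_1$.

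We first note that $d(\mu_c,\mu_{c'})\to0$ if $c\to\infty$ and $|c-c'|\le1$. Indeed, $\|K_c-K_{c'}\|_\infty\le C/c$. For $X=Y_{c'}$, Gaussian integration by parts and \eqref{deriv} give $|\mathcal E(h,t)|\le C\lambda/c$. The claim follows from Lemmas \ref{interp} and \ref{freeze} with $\lambda=\sqrt c$.

Now fix $\beta\le\beta_0$ and put $x_\beta=b_\beta-2\log(\beta/2)$. Every large $c$ is within $1$ of some $N\beta/2$. So Theorem \ref{simple} and \eqref{fixed} give
\begin{equation}\label{cauchy}
\limsup_{c\to\infty}d(\mu_c,\gamma_{x_\beta})\le C\beta^{1/15}.
\end{equation}
The family $\mu_c$ does not depend on $\beta$. Hence $d(\gamma_{x_\beta},\gamma_{x_{\beta'}})\le C\beta^{1/15}$ for $\beta'\le\beta$. Testing against $\tanh(\cdot-x)$ shows that $d(\gamma_x,\gamma_{x'})\ge C^{-1}\min(1,|x-x'|)$. Thus $x_\beta$ converges to a limit $b$ as $\beta\to0$, with error $O(\beta^{1/15})$. This is (c).

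Letting $\beta\to0$ in \eqref{cauchy} shows that $\mu_c\to\gamma_b$ weakly. For simple roots, (b) now follows from Theorem \ref{simple}. If $c\le w^{-1/10}$ and $c\to\infty$, then $w\to0$. Multiplying the variables in Theorem \ref{multiple} by $\sqrt{2c}$ gives
$$
W_1\big(\sqrt\beta M_N,\max Y_c\big)\le Cw^{1/11-1/20}\to0 ,
$$
and (b) follows in this case too.
\end{proof}

For simple roots and $\beta\to0$, the condition $N\beta\to\infty$ is also necessary for the Fyodorov--Hiary--Keating law. If it fails, part (a) applies along a subsequence. The limit there is nonnegative and nondegenerate, while $\mathcal G_1+\mathcal G_2$ is unbounded in both directions. By convergence of types, no affine normalization of $M_N$ can then converge to $\mathcal G_1+\mathcal G_2$.

At the other end, $G_0/\pi$ has the law of a standard Brownian bridge minus its mean, with time $\psi/2\pi$. The maximum of that process is distributed as the area under a Brownian excursion \cite{Dar,Ver}, and $2\max G_0$ is the variable $I^*$ of \cite{TW}. The family $\max G_c$, $0\le c<\infty$, therefore joins the law of \cite{TW} to the law of \cite{FHK}.

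We have not determined the value of $b$. For unequal multiplicities, the range $c>w^{-1/10}$ is not covered by our proof.

\end{document}
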